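\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{Recovering the weights from the weighted position value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted position value of a Network game divides the Shapley value of each link between its two players in proportion to their weights. We ask whether the payoffs reveal the weights, taken to be positive and defined up to scale. For a connected network with non-zero link Shapley values, we give two characterizations. Almost all weights can be recovered if and only if each block of the network either has link values of one sign or is a four-cycle with values $\alpha,\alpha,-\alpha,-\alpha$ in some order. All weights can be recovered if and only if no cycle carries both signs. We then measure how badly recovery can fail. With $n$ players, the largest possible number of regular solutions lies between $(n-1)!$ and the $(n-1)$th ordered Bell number. It is $3$ for three players and $13$ for four. Finally, with additional players, every semialgebraic set of positive vectors is a one-to-one projection of the set of weights consistent with some allocation, even if all link values are $\pm1$. Deciding whether an allocation is a weighted position value is complete for the existential theory of the reals.
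\end{abstract}

\section{Introduction}
Weighted allocation rules are used when the players differ in ways that the worth of their cooperation does not record, such as seniority, effort or bargaining strength. These differences enter the model as given numbers. An outside observer is usually in the opposite situation. She knows the network, the worth it generates and the payments made, and would like to infer the weights.

In the Network games of Jackson and Wolinsky \cite{JW}, worth is generated by sets of links. The position value \cite{Meessen,Slikker} computes a Shapley value for each link and gives half of it to each end. Ghintran \cite{Ghintran} studies unequal divisions in communication situations. Kakoty, Borkotokey, Kumar and Bora \cite{KBKB} define and axiomatize the weighted position value for Network games, in which player $i$ receives the fraction $w_i/(w_i+w_j)$ of the value of the link $ij$. Their weights are exogenous. To our knowledge, it has not been asked whether this value determines its weights.

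For the weighted Shapley values of Kalai and Samet \cite{KS}, Monderer, Samet and Shapley \cite{MSS} show that the weight systems parametrize the core of a strictly convex game. Ertemel \cite{Ertemel} recovers the weights from the two-player unanimity games. In our problem only one game is observed, and it is arbitrary. If all links have positive values, our equations are the likelihood equations of the Bradley--Terry model \cite{BT}. Existence and uniqueness are then due to Zermelo \cite{Zermelo} and Ford \cite{Ford}; see also \cite{Joe,AK}, and \cite{SW} for the algebraic geometry of that model. Links that are costly or cause congestion can have negative values, however, and then these results do not apply. The following example shows what can happen.

\begin{example}\label{ex}
Two junior researchers, $1$ and $2$, each have a project worth $9$ with a senior researcher $3$. They also share a project that loses $5$. The worth of a network is the sum over its projects, and the position value is $(2,2,9)$. With the weights $(4,1,2)$, the juniors receive
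$$9\cdot\tfrac46-5\cdot\tfrac45=2\qquad\text{and}\qquad 9\cdot\tfrac13-5\cdot\tfrac15=2,$$
so the allocation is again $(2,2,9)$. The same holds for the weights $(1,4,2)$. Thus the payoffs do not even tell us which junior has the larger weight.
\end{example}

The difficulty comes from a cycle that carries both signs. Bronski and DeVille \cite{BD} show that such cycles are exactly what allows the inertia of a signed Laplacian to change when the magnitudes of its edge weights vary freely. The derivative of the weighted position value is a signed Laplacian. However, its entries cannot be varied freely, and a singular derivative does not settle whether two weight systems give the same payoffs. We prove that a cycle of non-zero link values with both signs always prevents the recovery of some weights. We also prove that it prevents the recovery of an open set of weights, with exactly one kind of exception: a four-cycle with values $\alpha,\alpha,-\alpha,-\alpha$, in some order, that forms a block by itself.

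Section 2 fixes the notation. Section 3 contains the two characterizations. In Section 4 we bound the number of weight systems that explain a generic allocation. We also prove a universality theorem for arbitrary allocations, in the spirit of those of Mn\"ev \cite{Mnev} for point configurations and Datta \cite{Datta} for Nash equilibria. Section 5 concludes.

\section{Preliminaries}
Let $N$ be a set of $n\ge2$ players. We use the following notions.
\begin{itemize}
\item \textit{Network games}\\
A network $g$ is a set of links $ij$ between distinct players, and $N(g)$ is the set of players who have a link. A Network game $v$ assigns a worth $v(g)$ to each network, additively over its components, with $v(\emptyset)=0$. Its Harsanyi dividends are $\lambda_g(v)=\sum_{h\subseteq g}(-1)^{|g|-|h|}v(h)$.

\item \textit{Link values}\\
For fixed $g$ and $v$, the \emph{value} of $l\in g$ is its Shapley value $c_l=\sum_{h\subseteq g:\,l\in h}\lambda_h(v)/|h|$. Any real numbers $c_l$ can occur, since they are the link values of the \emph{link additive} game $v(h)=\sum_{l\in h\cap g}c_l$.

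\item \textit{The weighted position value}\\
A \emph{weight system} is a vector $w$ of positive numbers, proportional vectors being identified. The weighted position value \cite{KBKB} is
\begin{equation}\label{eq:Y}
Y_i^w(g,v)=\sum_{j:\,ij\in g}c_{ij}\,\frac{w_i}{w_i+w_j}.
\end{equation}

\item \textit{Reduced games}\\
We call $(g,v)$ \emph{reduced} if $g$ is connected, $N(g)=N$ and no link has value zero. We assume this throughout. In any other game one drops the zero terms from Eq.~(\ref{eq:Y}), keeps the other $c_l$, and treats each remaining component separately. The relative scales of these components do not affect the payoffs.

\item \textit{Identified sets}\\
For a connected $h\subseteq g$, let $\Phi_h(w)$ be given by Eq.~(\ref{eq:Y}) with the sum restricted to $h$. The numbers $c_l$ are inherited from $g$ and are not recomputed. Thus $\Phi_h$ maps the weight systems on $N(h)$ into the hyperplane $\sum_{i\in N(h)}y_i=\sum_{l\in h}c_l$. The \emph{identified set} of an allocation $y$ is $I(y)=\Phi_g^{-1}(y)$. We say that $w$ is \emph{recoverable} if $I(\Phi_g(w))=\{w\}$.

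\item \textit{Regular weights and collisions}\\
Fix $a\in N(h)$, normalize $w_a=1$, omit the coordinate $y_a$ and put $\theta_i=\log w_i$. Then $\Phi_h$ is the gradient of $F_h(\theta)=\sum_{ij\in h}c_{ij}\log(e^{\theta_i}+e^{\theta_j})$. Its derivative is the symmetric matrix $L$ given by
\begin{equation}\label{eq:L}
(L\nu)_i=\sum_{j:\,ij\in h}\frac{c_{ij}w_iw_j}{(w_i+w_j)^2}\,(\nu_i-\nu_j),\qquad i\ne a,\quad \nu_a=0.
\end{equation}
We call $w$ \emph{regular} if $L$ is invertible. A \emph{collision} is a pair of distinct regular weight systems with the same image. By the inverse function theorem, a collision persists when the common allocation is changed slightly.

\item \textit{Blocks and signs}\\
A \emph{block} is a maximal connected subnetwork without a cut player. Any two links of a block lie on a common cycle. A network is \emph{pure} if its link values all have the same sign, and \emph{mixed} otherwise.

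\item \textit{Neutral squares}\\
A \emph{neutral square} is a four-cycle whose link values are $\alpha,\alpha,-\alpha,-\alpha$ in some order. It is \emph{split} if the signs in cyclic order are $+,+,-,-$, and \emph{alternating} if they are $+,-,+,-$.
\end{itemize}
The following result, conjectured by Varchenko, is needed in Section 4.

\begin{theorem}[Orlik and Terao \cite{OT}]\label{thm:OT}
Let $f_1,\dots,f_r$ be affine functions on $\mathbb C^d$ that define distinct hyperplanes and whose linear parts have rank $d$. Let $U$ be the complement of these hyperplanes and $\chi(U)$ its Euler characteristic. For all $(a_1,\dots,a_r)$ outside a proper algebraic subset of $\mathbb C^r$, the function $\sum_ka_k\log f_k$ has exactly $|\chi(U)|$ critical points in $U$.
\end{theorem}

\section{Recovering the weights}
We first reduce the problem to blocks and treat the two kinds of blocks on which recovery is possible.

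\begin{lemma}\label{lem:blocks}
After invertible linear changes of the coordinates $\theta$ and affine changes of the coordinates $y$, the map $\Phi_g$ is the Cartesian product of the maps $\Phi_h$ of its blocks $h$.
\end{lemma}
\begin{proof}
Suppose that $g$ is the union of connected networks $h$ and $h'$ with exactly one common player $a$. Normalizing $w_a=1$ and omitting $y_a$ gives $\Phi_g=\Phi_h\times\Phi_{h'}$. Now use induction on the number of blocks.
\end{proof}

Let $P_h$ be the set of allocations $y_i=\sum_{j:\,ij\in h}c_{ij}p_{ij}$, where the shares $p_{ij}=1-p_{ji}\in(0,1)$ are chosen freely on each link. The next lemma is the classical result of \cite{Zermelo,Ford} in our notation. We recall its short proof.

\begin{lemma}\label{lem:pure}
If $h$ is connected and pure, then $\Phi_h$ is a bijection onto $P_h$.
\end{lemma}
\begin{proof}
We may assume that all $c_l>0$. Then $L$ is positive definite, so $F_h$ is strictly convex and its gradient is injective. The image clearly lies in $P_h$. For $y\in P_h$ we have
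$$F_h(\theta)-y\cdot\theta=\sum_{ij\in h}c_{ij}\log\big(e^{p_{ji}(\theta_i-\theta_j)}+e^{p_{ij}(\theta_j-\theta_i)}\big).$$
Since $h$ is connected and $\theta_a=0$, this tends to infinity with $\|\theta\|$. At its minimum, $\nabla F_h=y$.
\end{proof}

Now let $h$ be a cycle on the players $1,\dots,m$, with indices taken modulo $m$. Let link $e$ join $e$ and $e+1$, and put $p_e=w_e/(w_e+w_{e+1})$. The weight systems correspond diffeomorphically to the vectors $p\in(0,1)^m$ with $\sum_e\log\big(p_e/(1-p_e)\big)=0$. Player $e$ receives $c_ep_e+c_{e-1}(1-p_{e-1})$. Hence the share vectors that give the same allocation as $p$ are those of the form $(p_e+t/c_e)_e$. It follows that the weight systems with the same image as $w$ correspond to the zeros of
\begin{equation}\label{eq:psi}
\psi_w(t)=\sum_e\log\frac{p_e+t/c_e}{1-p_e-t/c_e}
\end{equation}
on the interval where all shares stay in $(0,1)$. It also follows that $w$ is regular if and only if
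\begin{equation}\label{eq:R}
R(w):=\psi_w'(0)=\sum_e\frac1{c_e}\Big(2+\frac{w_e}{w_{e+1}}+\frac{w_{e+1}}{w_e}\Big)\ne0.
\end{equation}

\begin{lemma}\label{lem:square}
In a neutral square, every non-empty identified set is a point or an arc. Almost every weight system is recoverable, but the system of equal weights is not.
\end{lemma}
\begin{proof}
Write the two $p_e$ of the positive links as $\frac12+\mu\pm d$, and the two $1-p_e$ of the negative links as $\frac12+\nu\pm d'$. Along the line $(p_e+t/c_e)_e$, the numbers $d$, $d'$ and $\delta=\mu-\nu$ are constant. Put $E=\frac14-d^2$ and $E'=\frac14-d'^2$. The shares come from a weight system if and only if
$$\frac{\mu^2+E+\mu}{\mu^2+E-\mu}=\frac{\nu^2+E'+\nu}{\nu^2+E'-\nu}.$$
This says that $\nu(\mu^2+E)=\mu(\nu^2+E')$, that is,
$$\delta\nu^2+(\delta^2+E-E')\nu-\delta E'=0.$$
Admissible shares satisfy $|\nu|<\frac12-|d'|$, and so $\nu^2<E'$. If $\delta\ne0$, the product of the two roots is $-E'$, so at most one root is admissible. If $\delta=0$ and $E\neq E'$, there is only one root. If $\delta=0$ and $E=E'$, the whole admissible interval consists of roots. This last case occurs at equal weights, and it is confined to the null set $\{R=0\}$.
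\end{proof}

\subsection{Characterization}
We show that every other block has a collision. We find one in a small subnetwork and then add the remaining players one at a time. The induction needs the following stronger property.

\begin{definition}
A connected network $h$ is \emph{ambiguous} if, for every finite family $\mathcal L$ of non-zero linear forms on $\mathbb R^{N(h)}$, the map $\Phi_h$ has a collision $w,w'$ with $\ell(w)\ell(w')>0$ for all $\ell\in\mathcal L$.
\end{definition}

\begin{lemma}\label{lem:add}
Let $h$ be obtained from an ambiguous network $h_0$ by adding a new player $z$ with one or more links to $N(h_0)$. Then $h$ is ambiguous.
\end{lemma}
\begin{proof}
Normalize $w_a=1$ for some $a\in N(h_0)$. Put $c_{zj}=0$ if $zj\notin h$, and let $u=1/w_z$ and $\ell_0(w)=\sum_jc_{zj}w_j$. Prescribing an allocation in $h$ is the same as prescribing the numbers
\begin{equation}\label{eq:add}
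\eta=\sum_{j\in N(h_0)}c_{zj}\frac{uw_j}{1+uw_j},\qquad
y_j=\Phi_{h_0}(w)_j+c_{zj}\frac{uw_j}{1+uw_j}\quad(j\in N(h_0)\setminus a),
\end{equation}
because $z$ receives $\sum_jc_{zj}-\eta$. These functions are analytic at $u=0$. There their Jacobian in $(u,\theta)$ is block triangular, with diagonal blocks $\ell_0(w)$ and the matrix $L$ of $h_0$.

Given $\mathcal L$, apply the ambiguity of $h_0$ to $\ell_0$ and the members of $\mathcal L$ that do not involve $w_z$. This gives a collision $w,w'$. At $u=0$ both points have $\eta=0$ and the same $y_j$. Keep the $y_j$, and give $\eta$ a small value with the common sign of $\ell_0(w)$ and $\ell_0(w')$. The inverse function theorem gives two nearby regular solutions, both with $u>0$. They form a collision in $h$. For small $\eta$, the forms that do not involve $w_z$ keep their signs. Every other form has, at both points, the sign of its coefficient of $w_z$.
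\end{proof}

\begin{lemma}\label{lem:cycle}
Every mixed cycle other than a neutral square is ambiguous.
\end{lemma}
\begin{proof}
Let the cycle have $m$ players, and put $s_e=\log(w_e/w_{e+1})$. Then $\sum_es_e=0$ and $R=2\sum_e(1+\cosh s_e)/c_e$. We first choose a connected open set $\Omega$ of weight systems on which $R$ takes both signs.

Call the cycle \emph{paired} if $m=4$ and its links can be named $e,e',f,f'$ so that their values are $\alpha,-\alpha,\beta,-\beta$. Here $|\alpha|\ne|\beta|$ by hypothesis, so the pairing is unique. In this case
$$R=4\sinh\frac{s_e+s_{e'}}2\left(\frac1\alpha\sinh\frac{s_e-s_{e'}}2-\frac1\beta\sinh\frac{s_f-s_{f'}}2\right),$$
and we take $\Omega=\{s_e+s_{e'}>0\}$. In all other cases $\Omega$ is the set of all weight systems. If one $s_e$ equals $(m-1)T$ and the others equal $-T$, then $R$ has the sign of $c_e$ for large $T$, so again both signs occur.

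\medskip\noindent\textbf{Claim 1.} \textit{The set of $w\in\Omega$ with $\psi_w\equiv0$ has dimension at most $m-3$.}

If $\psi_w\equiv0$, then $\prod_e(c_ep_e+t)=\prod_e(c_e-c_ep_e-t)$ as polynomials in $t$. Hence $m$ is even, and some permutation $\pi$ satisfies $c_{\pi(e)}p_{\pi(e)}=c_ep_e-c_e$ for all $e$. It has no fixed point, since $c_e\ne0$. For each $\pi$, these equations leave at most one free parameter per orbit, and so at most $m/2$ in all. This suffices if $m\ge6$, or if $m=4$ and there is one orbit. If $m=4$ and there are two orbits, each orbit $\{e,e'\}$ has $c_{e'}=-c_e$ and $p_{e'}=1-p_e$. Then the cycle is paired and $s_e+s_{e'}=0$, so $w\notin\Omega$.

\medskip\noindent\textbf{Claim 2.} \textit{$R$ does not vanish identically on any hyperplane $\{\ell(w)=0\}$ that meets $\Omega$.}

Suppose that it does. For a player $i$ with neighbours $j$ and $k$, the terms of $R$ that involve $w_i$ are
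$$w_i\Big(\frac1{c_{ij}w_j}+\frac1{c_{ik}w_k}\Big)+\frac1{w_i}\Big(\frac{w_j}{c_{ij}}+\frac{w_k}{c_{ik}}\Big).$$
Assume first that $\ell$ omits some $w_i$. Then both brackets vanish on the hyperplane. As the weights are positive, this forces $c_{ij}=-c_{ik}$ and $w_j=w_k$. So the hyperplane is $\{w_j=w_k\}$, and the same argument shows that every player other than $j$ and $k$ has the neighbours $j$ and $k$, with opposite link values. If $m=3$, then $R=4/c_{jk}\ne0$ on the hyperplane. If $m=4$, the cycle is paired and the hyperplane misses $\Omega$. Both are contradictions.

Assume next that $\ell$ involves all the variables. As a rational function, $R$ vanishes on the whole linear space $\{\ell=0\}$. Multiply it by $w_i$ and restrict to $\{\ell=w_i=0\}$, where no other coordinate vanishes identically. We find that $\ell|_{w_i=0}$ is proportional to $c_{ik}w_j+c_{ij}w_k$, for every $i$. Thus $m=3$, and we may take $\ell=d_1w_1+d_2w_2+d_3w_3$ with $(d_1,d_2,d_3)=(c_{23},c_{13},c_{12})$. Number the players so that $d_1d_2<0$. The identity
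$$d_1d_2d_3\,R=\Big(\sum_id_iw_i\Big)\Big(\sum_i\frac{d_i}{w_i}\Big)+4d_1d_2-(d_1+d_2-d_3)^2$$
shows that $R\ne0$ on the hyperplane. This proves the claim.

\medskip
Now let $\mathcal L$ be given. Remove from $\Omega$ the set in Claim 1 and the sets $\{R=\ell=0\}$ for $\ell\in\mathcal L$. We have removed a relatively closed semialgebraic set of codimension at least two, so the remainder is connected. The set $\{R\neq0\}$ is dense in it, and both signs occur. Therefore the remainder contains a point $w^*$ in the closure of both $\{R>0\}$ and $\{R<0\}$. At this point $R=0$, so $\ell(w^*)\ne0$ for all $\ell\in\mathcal L$. Also $\psi_{w^*}\not\equiv0$.

Choose a small $\delta>0$ with $\psi_{w^*}(\delta)\ne0$. In any neighbourhood of $w^*$, the points $w$ with $R(w)\psi_w(\delta)<0$ form a non-empty open set of regular points. Its image is open, so by Sard's theorem we can choose such a $w$ whose image has only regular preimages. Since $\psi_w(0)=0$ and $\psi_w'(0)\psi_w(\delta)<0$, the function $\psi_w$ has a zero in $(0,\delta)$. This gives a collision $w,w'$. Both points can be made as close to $w^*$ as we wish, and then $\ell(w)\ell(w')>0$ for all $\ell\in\mathcal L$.
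\end{proof}

The next lemma shows that a neutral square loses its exceptional behaviour once its players are joined by a further route.

\begin{lemma}\label{lem:ear}
Let $h$ be obtained from a neutral square $C$ by adding either
\begin{enumerate}
\item[(i)] a new player $z$ linked to at least two players of $C$, or
\item[(ii)] a path $i,z_1,\dots,z_r,z,j$ through new players, where $i\ne j$ are players of $C$ and $r\ge1$.
\end{enumerate}
If $C$ is alternating, assume that the new links meet $C$ in exactly two players, and that these are adjacent in $C$. Then $h$ is ambiguous.
\end{lemma}
\begin{proof}
Let $h_0$ be $h$ without $z$, let $\ell_0(w)=\sum_kc_{zk}w_k$, and let $\mathcal L$ be given. After multiplying all link values by a non-zero constant, we can name the players of $C$ in cyclic order $a,x,b,x'$ so that
$$c_{ax}=-c_{bx}=1,\qquad c_{ax'}=-c_{bx'}=\sigma.$$
Here $\sigma=1$ if $C$ is split and $\sigma=-1$ if it is alternating. In the alternating case we arrange that the new links meet $C$ at $a$ and $x$.

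\medskip\noindent\textbf{Step 1: Curves of constant payoffs in $h_0$.}
For $0<p<\kappa<1$ put $X=(1-p)/p$ and $Z=(1-\kappa+p)/(\kappa-p)$, and let
$$(w_a,w_x,w_{x'},w_b)=\begin{cases}(1,X,Z,XZ)&\text{if }\sigma=1,\\ (1,X,1/Z,1)&\text{if }\sigma=-1.\end{cases}$$
The links of $C$ pay these four players $(\kappa,1-\kappa,1-\kappa,\kappa-2)$ and $(\kappa-1,0,0,1-\kappa)$, respectively. In case (ii) put also $w_{z_k}=\rho_kw_i$ with $\rho_k>0$. For fixed $\kappa$ and $\rho$, the logarithms of the weights trace a curve $\gamma(p)$ on which $\Phi_{h_0}$ has a constant value $y^0$.

These weights are distinct monomials in $X,Z,\rho$, except that $w_a=w_b$ when $\sigma=-1$. Call a form \emph{exceptional} if $\sigma=-1$ and it is a multiple of $w_a-w_b$. We can fix $\rho$ and an open rectangle $J\times K$ of pairs $(p,\kappa)$ on which neither $\ell_0$ nor any non-exceptional member of $\mathcal L$ that omits $w_z$ has a zero. By the hypothesis on the new links, $\ell_0$ becomes a polynomial $Q(X,Z)$ with at least two monomials.

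\medskip\noindent\textbf{Step 2: A function with two simple zeros.}
Let $f_0,f_1,f_2$ be the logarithmic derivatives of $Q,X,Z$ with respect to $p$. They are rational functions with integer residues. The poles of $f_1$ are $0$ and $1$, and those of $f_2$ are $\kappa$ and $\kappa-1$. In particular $f_1$ and $f_2$ are linearly independent.

We claim that all three are independent for some $\kappa\in K$. Suppose that $f_0=k_1f_1+k_2f_2$. The residues show that $k_1$ and $k_2$ are integers, and so $Q=\mu X^{k_1}Z^{k_2}$ as functions of $p$, for a constant $\mu$. As $p\to\infty$, both $X$ and $Z$ tend to $-1$. Hence $\mu=(-1)^{k_1+k_2}Q(-1,-1)$. If this happened for every $\kappa\in K$, one pair $(k_1,k_2)$ would occur for infinitely many $\kappa$. The rational identity $Q=\mu X^{k_1}Z^{k_2}$ would then hold for all $(p,\kappa)$, and hence for all $(X,Z)$. This is impossible, since $Q$ has two monomials.

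Fix $\kappa$ as in the claim. Since $f_1\ne0$ on $J$, the ratio $f_2/f_1$ is a coordinate on some subinterval of $J$. The function $f_0/f_1$ is not affine in this coordinate, so its second derivative has no zero on some smaller interval. A chord of its graph there gives real numbers $k_1,k_2$ such that $f_0-k_1f_1-k_2f_2$ has two simple zeros in $J$.

\medskip\noindent\textbf{Step 3: The collision.}
Let $q_x=k_1$, $q_{x'}=\sigma k_2$, and let the other coordinates of $q$ be zero. Then $q\cdot\gamma'=k_1f_1+k_2f_2$. In Eq.~(\ref{eq:add}) prescribe $\eta=\varepsilon$ and $y=y^0+\varepsilon q$. Near the curve, the first equation has the analytic solution $u=\varepsilon/\ell_0(w)+O(\varepsilon^2)$. The other equations become
$$\nabla F_{h_0}(\theta)-y^0+\varepsilon\big(\nabla_\theta\log|\ell_0|-q\big)+O(\varepsilon^2)=0.$$
Write $\theta=\gamma(p)+\varepsilon\nu$ with $\nu_a=\nu_x=0$. For $\varepsilon\ne0$ this is a change of coordinates, because $\gamma_x'=f_1\ne0$. Dividing by $\varepsilon$ gives a system, analytic in $(p,\nu,\varepsilon)$, of the form
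\begin{equation}\label{eq:LS}
L(p)\nu+(\nabla_\theta\log|\ell_0|)(\gamma(p))-q+O(\varepsilon)=0,
\end{equation}
where $L(p)$ is the matrix (\ref{eq:L}) of $h_0$ at $\gamma(p)$.

The kernel of $L(p)$ contains $\gamma'(p)$, and it is one-dimensional. Indeed, for a vector in the kernel, the summands in Eq.~(\ref{eq:L}) form a circulation that determines the vector, and $h_0$ has only one cycle. Since $L(p)$ is symmetric and $\gamma'_x\ne0$, deleting its row and column $x$ leaves an invertible matrix.

Replace equation $x$ of (\ref{eq:LS}) by the inner product of the system with $\gamma'(p)$. At $\varepsilon=0$ the new equation is $f_0-k_1f_1-k_2f_2=0$, and the other equations are an invertible linear system for $\nu$. By Step 2 there are two solutions with different $p$ and invertible Jacobians. They persist for small $\varepsilon$. If $\varepsilon$ has the sign of $\ell_0$ on $J\times K$, both have $u>0$, and they form a collision in $h$.

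As in Lemma \ref{lem:add}, every non-exceptional member of $\mathcal L$ has the same non-zero sign at both points when $\varepsilon$ is small. Finally, let $\sigma=-1$. Then $x'$ is linked only to $a$ and $b$, and her payoff has the sign of $w_a-w_b$. Change the common allocation slightly so that this payoff is not zero. Then the exceptional forms also have the required signs.
\end{proof}

\begin{lemma}\label{lem:block}
Every mixed block other than a neutral square is ambiguous.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:add}, it suffices to find an ambiguous induced subnetwork of the block. A chord divides a mixed cycle into two shorter cycles, at least one of which is mixed. Hence the block has a chordless mixed cycle. By Lemma \ref{lem:cycle}, we may assume that every chordless mixed cycle in it is a neutral square. Choose one, $C$, and take it split if possible.

The block has players outside $C$ and no cut player. So there is a path outside $C$, possibly a single player, whose players together have at least two neighbours in $C$. Take a shortest such path. It has no chord. If it has more than one player, minimality shows that each end has exactly one neighbour in $C$, that these two neighbours differ, and that the interior players have none. Thus $C$ and this path induce a network of type (i) or (ii) in Lemma \ref{lem:ear}.

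It remains to check the extra hypothesis of that lemma when $C$ is alternating. A player linked to three players of $C$ would lie on a mixed triangle, which is excluded. So the path has exactly two neighbours in $C$. Suppose that they are opposite players $a$ and $b$. Together with either half of $C$, the path forms a chordless mixed cycle, which must be a neutral square. Hence the path is a single player $z$, and $c_{za}=-c_{zb}$. The two links of $C$ at $a$ have opposite signs, so one of them has the sign of $c_{za}$. The corresponding half of $C$ forms a chordless split square with $z$, contrary to the choice of $C$.
\end{proof}

We can now give the first characterization.

\begin{theorem}\label{thm:generic}
For a reduced pair $(g,v)$, the following are equivalent.
\begin{enumerate}
\item[(a)] Lebesgue almost every weight system is recoverable.
\item[(b)] Every non-empty identified set is connected.
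\item[(c)] Every block of $g$ is pure or is a neutral square.
\end{enumerate}
If these conditions fail, there is a non-empty open set of weight systems none of which is recoverable.
\end{theorem}
\begin{proof}
Lemmas \ref{lem:blocks}, \ref{lem:pure} and \ref{lem:square} show that (c) implies (a) and (b). If (c) fails, some block $h$ has a collision $w,w'$ by Lemma \ref{lem:block}. Every point near $w$ then has the same image under $\Phi_h$ as some point near $w'$. Moreover, $\Phi_h^{-1}(\Phi_h(w))$ has two isolated points, and so it is disconnected. By Lemma \ref{lem:blocks}, the last assertion holds, and (a) and (b) fail.
\end{proof}

The second characterization concerns the recovery of all weight systems. It also tells us when one weight per player can explain everything that a separate division of each link can explain.

\begin{theorem}\label{thm:global}
For a reduced pair $(g,v)$, the following are equivalent.
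\begin{enumerate}
\item[(a)] Every weight system is recoverable.
\item[(b)] Every allocation in $P_g$ is a weighted position value of $(g,v)$.
\item[(c)] The network $g$ has no mixed cycle.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (c) says that all blocks are pure, so it implies (a) and (b) by Lemmas \ref{lem:blocks} and \ref{lem:pure}. Suppose that $g$ has a mixed cycle $C$. Then (a) fails by Lemmas \ref{lem:blocks}, \ref{lem:square} and \ref{lem:block}.

To see that (b) fails, fix a direction around $C$. Since both signs occur, there is a vector $\xi\in\mathbb R^N$ that strictly increases across each positive link of $C$ and strictly decreases across each negative link. For $y\in P_g$,
$$\xi\cdot y=\sum_{ij\in g}c_{ij}(p_{ij}\xi_i+p_{ji}\xi_j).$$
Let $S$ be the supremum of this sum, which is found by maximizing each term separately. On a link of $C$, the term is largest when the forward end has share $1$. Weights cannot increase strictly all the way around $C$, so every weight system gives some forward end a share of at most $\frac12$. Therefore
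$$\xi\cdot\Phi_g(w)\le S-\tfrac12\min_{ij\in C}|c_{ij}|\,|\xi_i-\xi_j|\qquad\text{for all }w.$$
The points of $P_g$ with $\xi\cdot y$ close enough to $S$ are thus not weighted position values.
\end{proof}

\section{The size of the identified set}
We now ask how many weight systems can explain one allocation. The answer depends on whether the allocation is generic.

\subsection{Generic allocations}
By Sard's theorem, for almost every allocation $y$ all points of $I(y)$ are regular. Let $M_n$ be the supremum of the number of regular points of $I(y)$, over all reduced pairs with $n$ players and all $y$. The ordered Bell numbers $1,1,3,13,75,\dots$ are defined by $B_0=1$ and $B_n=\sum_{s=1}^n\binom nsB_{n-s}$.

\begin{theorem}\label{thm:count}
For every $n\ge2$,
$$(n-1)!\le M_n\le B_{n-1}\le\frac{(n-1)!}{(\log2)^{n-1}}.$$
Moreover, $M_3=3$ and $M_4=13$.
\end{theorem}
\begin{proof}
\textbf{Upper bound.} Normalize $w_1=1$ and put $c_{ij}=0$ for absent links. The regular points of $I(y)$ are non-degenerate critical points of
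$$\sum_{i<j}c_{ij}\log(w_i+w_j)-\sum_{i\ge2}y_i\log w_i$$
on the set $U_n\subseteq\mathbb C^{n-1}$ where no $w_i$ and no $w_i+w_j$ vanishes. Any finite number of them persist under a small change of the coefficients. So $M_n\le|\chi(U_n)|$ by Theorem \ref{thm:OT}.

The set $U_{n+1}$ is obtained from $U_n\times(\mathbb C\setminus0)$, which has Euler characteristic zero, by removing the $n$ hypersurfaces $w_{n+1}=-w_j$. Any $s$ of these intersect in a copy of $U_{n-s+1}$. By inclusion and exclusion,
$$\chi(U_{n+1})=\sum_{s=1}^n(-1)^s\binom ns\chi(U_{n-s+1}),\qquad\chi(U_1)=1.$$
Thus $\chi(U_{n+1})=(-1)^nB_n$. The bound $B_n\le n!/(\log2)^n$ follows by induction from $\sum_{s\ge1}(\log2)^s/s!=1$.

\medskip\noindent\textbf{Lower bound.} We prove by induction that, for every non-empty open set of weight systems on $n$ players, some non-zero link values on the complete network and some $y$ give at least $(n-1)!$ regular points of $I(y)$ in that set. This is clear for $n=2$.

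With $w_1=1$, an open set for $n+1$ players contains a product $O\times J$, where $J$ is an open interval. Choose $w^*\in O$ with distinct coordinates, and distinct $t_1,\dots,t_n\in J$. Partial fractions give non-zero numbers $a_j$ and a number $b$ with
$$\prod_{j=1}^n\frac{t-t_j}{t+w_j^*}=\sum_{j=1}^na_j\frac{t}{t+w_j^*}-b.$$
Shrink $O$ around $w^*$ so that $\sum_ja_jt/(t+w_j)=b$ has $n$ simple roots in $J$ for every $w\in O$. Apply the induction hypothesis to $O$. Now link player $n+1$ to each $j$ with value $\varepsilon a_j$ and prescribe her the payoff $\varepsilon b$. Keep $y_2,\dots,y_n$, and determine $y_1$ by efficiency. Divide the new player's equation by $\varepsilon$. At $\varepsilon=0$ the system is triangular and has at least $n\cdot(n-1)!$ non-degenerate solutions in $O\times J$. They persist for small $\varepsilon\ne0$.

\medskip\noindent\textbf{Three and four players.} The three weight systems of Example \ref{ex} are regular, since Eq.~(\ref{eq:R}) gives $R=\frac4{45},-\frac14,-\frac14$. For $n=4$, let $c_{i4}=5$ and $c_{ij}=-2$ for distinct $i,j\le3$, and let $y$ be the position value. Put $w_4=1$ and $w_i=(1+x_i)/(1-x_i)$ with $|x_i|<1$. The equations of $I(y)$ become
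$$5x_i=2\sum_{j=1}^3\frac{x_i-x_j}{1-x_ix_j},\qquad i=1,2,3.$$
They are solved by $(0,0,0)$, by the six permutations of $(1,-1,0)/\sqrt3$, and by the six vectors obtained by permuting $\pm(1,1,-2)/\sqrt{10}$. At these points $\det(4L)$ equals $5$, $\frac{10}9$ and $-\frac98$, respectively. So all thirteen are regular.
\end{proof}

\subsection{Arbitrary allocations}
A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by real polynomial equations and inequalities. Every coordinate projection of an identified set is semialgebraic, by the Tarski--Seidenberg theorem. We show that there is no other restriction. The main tool is a subnetwork that forces two weights to be equal while paying their owners a fixed amount.

A \emph{tie} between players $i$ and $j$ consists of two paths of six links through new players, one read from $i$ to $j$ and the other from $j$ to $i$. Along each path the link values are $1,-1,1,-1,1,-1$. Each interior player is prescribed the payoff that she would get if the earlier ends of the six links had the shares $p^0=(\frac45,\frac45,\frac13,\frac13,\frac13,\frac13)$.

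\begin{lemma}\label{lem:tie}
The interior players of a tie can receive their prescribed payoffs if and only if $w_i=w_j$. Their weights are then fixed multiples of $w_i$, and the tie pays $\frac2{15}$ to each of $i$ and $j$.
\end{lemma}
\begin{proof}
Consider the path from $i$ to $j$. As for a cycle, the interior payoffs are correct exactly when the shares are $p_e=p_e^0+t/c_e$ for some $|t|<\frac15$. Then
$$\frac{w_i}{w_j}=\prod_e\frac{p_e}{1-p_e}=\frac{(16-25t^2)(1-9t^2)^2}{(1-25t^2)(4-9t^2)^2}.$$
The numerator minus the denominator is $159t^2-135t^4$. Hence $w_i\ge w_j$, with equality exactly when $t=0$. The other path gives $w_j\ge w_i$. So $w_i=w_j$ and both paths have the shares $p^0$, which fix the interior weights. Conversely, these weights give the prescribed payoffs. Each end receives $\frac45-\frac23=\frac2{15}$.
\end{proof}

\begin{theorem}\label{thm:univ}
Let $S\subseteq\mathbb R_{>0}^m$ be semialgebraic. There are a connected network whose players include $0,1,\dots,m$, a link additive game with all link values $\pm1$, and an allocation $y$ such that
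$$w\mapsto(w_1/w_0,\dots,w_m/w_0)$$
is a bijection from $I(y)$ onto $S$. If $S$ is defined by a conjunction of polynomial equations and strict inequalities, this bijection can be taken to be a homeomorphism.
\end{theorem}
\begin{proof}
\textbf{Step 1: Realizing relations.} Consider a finite system of relations among positive variables, each of the form
\begin{equation}\label{eq:rel}
\sum_ra_r\frac{w_k}{w_k+w_{j_r}}=b,\qquad a_r=\pm1,\quad b\in\mathbb R,
\end{equation}
where indices may repeat. Take one player for each variable. For each relation, add two players $k^+$ and $k^-$, each tied to $k$. For each of its terms, add a player tied to $j_r$, and link her to $k^+$ with value $a_r$ and to $k^-$ with value $-a_r$. To each player who is not interior to a tie, prescribe $\frac2{15}$ times her number of ties. Add $b$ to this for $k^+$, and $-b$ for $k^-$.

By Lemma \ref{lem:tie}, every solution gives tied players equal weights. In particular $w_{k^+}=w_{k^-}$, so the links to $k^+$ and $k^-$ cancel in the payoff of each common neighbour. The only remaining conditions are those of $k^+$ and $k^-$, and each of them is Eq.~(\ref{eq:rel}). Thus the solutions of the payoff equations correspond exactly to those of the system, and each added weight is a fixed multiple of a variable.

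\medskip\noindent\textbf{Step 2: Polynomial equations.} The relations (\ref{eq:rel}) include the following, for any $\gamma>0$:
\begin{align*}
\frac{w_k}{w_k+w_i}=\frac\gamma{1+\gamma}&\iff w_k=\gamma w_i,\\
\frac{w_k}{w_k+w_i}+\frac{w_k}{w_k+w_j}=1&\iff w_k^2=w_iw_j,\\
\frac{w_k}{w_k+w_i}+\frac{w_k}{w_k+w_i}-\frac{w_k}{w_k+w_j}=0&\iff w_i=w_k+2w_j.
\end{align*}
Normalize $w_0=1$. The first relation provides positive constants, positive multiples and equalities. A sum $s=x+x'$ is expressed by $r=x'/2$ and $s=x+2r$. A product $q=xx'$ is expressed by $r^2=xx'$ and $r^2=qw_0$. Any polynomial equation can be written as an equality of two non-zero polynomials with positive coefficients, and both sides can be built from these operations. Every new variable is a uniquely determined continuous function of the old ones. To make the network connected, introduce for each variable $x$ one more variable $r$ with $r^2=xw_0$. This proves the theorem, with a homeomorphism, for sets defined by polynomial equations.

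\medskip\noindent\textbf{Step 3: Semialgebraic sets.} A strict inequality $Q>0$ is the equation $Q=t$ in a new positive variable $t$. This proves the last assertion. In general, membership in $S$ means that the sign vector of some polynomials $Q_1,\dots,Q_r$ lies in a set $\Sigma\subseteq\{-1,0,1\}^r$. Introduce positive variables $s_k,t_k$ with
$$(s_k-1)(s_k-2)(s_k-3)=0,\qquad Q_k=(s_k-2)t_k,\qquad(s_k-1)(s_k-3)(t_k-1)=0.$$
These equations determine $s_k$ and $t_k$ uniquely, and $s_k-2$ is the sign of $Q_k$. Add the equation $\prod_{\sigma\in\Sigma}\sum_k(s_k-2-\sigma_k)^2=0$. The solution set projects bijectively onto $S$, and Step 2 applies to it.
\end{proof}

Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. It contains NP.

\begin{corollary}\label{cor}
Given a connected network, its non-zero rational link values and a rational vector $y$, deciding whether $y$ is a weighted position value is $\exists\mathbb R$-complete. This holds even for link additive games with link values $\pm1$. If there is no mixed cycle, the problem is solvable in polynomial time.
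\end{corollary}
\begin{proof}
Using the shares as extra variables turns Eq.~(\ref{eq:Y}) into a system of quadratic equations in positive variables, so the problem is in $\exists\mathbb R$. Deciding whether a system of quadratic equations with integer coefficients has a real solution is $\exists\mathbb R$-complete; see \cite{SS}. Write each unknown as a difference of two positive variables and apply Steps 1 and 2 above. The resulting network has polynomial size, and the prescribed payoffs are rational numbers of polynomial length.

If there is no mixed cycle, Theorem \ref{thm:global} reduces the question to whether $y\in P_g$. This is decided by the linear program that maximizes the smallest share subject to the payoff equations.
\end{proof}

\section{Conclusions}
For a connected network with non-zero link values, we have determined when the weighted position value reveals its weights. It reveals all of them exactly when no cycle is mixed, and almost all of them exactly when every mixed block is a neutral square. In other games, an open set of allocations can each have factorially many explanations. With enough additional players, the explanations of a single allocation can reproduce any semialgebraic set of positive vectors. We have not determined $M_n$ for $n\ge5$. In particular, it remains open whether five players can attain the upper bound $75$.

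\begin{thebibliography}{99}
\bibitem{AK} D. Aldous and B. Kolesnik, To stay discovered: on tournament mean score sequences and the Bradley--Terry model, arXiv:1811.06662.
\bibitem{BT} R. A. Bradley and M. E. Terry, Rank analysis of incomplete block designs: I. The method of paired comparisons, \emph{Biometrika} 39 (1952), 324--345.
\bibitem{BD} J. C. Bronski and L. DeVille, Spectral theory for networks with attractive and repulsive interactions, arXiv:1303.0718.
\bibitem{Datta} R. S. Datta, Universality of Nash equilibria, \emph{Math. Oper. Res.} 28 (2003), 424--432.
\bibitem{Ertemel} S. Ertemel, Recovering weighted Shapley values from position preferences, arXiv:2610.09899.
\bibitem{Ford} L. R. Ford, Jr., Solution of a ranking problem from binary comparisons, \emph{Amer. Math. Monthly} 64 (1957), 28--33.
\bibitem{Ghintran} A. Ghintran, Weighted position values, \emph{Math. Social Sci.} 65 (2013), 157--163.
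\bibitem{JW} M. O. Jackson and A. Wolinsky, A strategic model of social and economic networks, \emph{J. Econom. Theory} 71 (1996), 44--74.
\bibitem{Joe} H. Joe, Majorization, entropy and paired comparisons, \emph{Ann. Statist.} 16 (1988), 915--925.
\bibitem{KBKB} N. Kakoty, S. Borkotokey, R. Kumar and A. Bora, Weighted position value for Network games, arXiv preprint, August 2023.
\bibitem{KS} E. Kalai and D. Samet, On weighted Shapley values, \emph{Int. J. Game Theory} 16 (1987), 205--222.
\bibitem{Meessen} R. Meessen, \emph{Communication games}, Master's thesis, University of Nijmegen, 1988.
\bibitem{Mnev} N. E. Mn\"ev, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, \emph{Lecture Notes in Math.} 1346 (1988), 527--543.
\bibitem{MSS} D. Monderer, D. Samet and L. S. Shapley, Weighted values and the core, \emph{Int. J. Game Theory} 21 (1992), 27--39.
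\bibitem{OT} P. Orlik and H. Terao, The number of critical points of a product of powers of linear functions, \emph{Invent. Math.} 120 (1995), 1--14.
\bibitem{SS} M. Schaefer and D. \v{S}tefankovi\v{c}, Fixed points, Nash equilibria, and the existential theory of the reals, \emph{Theory Comput. Syst.} 60 (2017), 172--193.
\bibitem{Slikker} M. Slikker, Link monotonic allocation schemes, \emph{Int. Game Theory Rev.} 7 (2005), 473--489.
\bibitem{SW} B. Sturmfels and V. Welker, Commutative algebra of statistical ranking, \emph{J. Algebra} 361 (2012), 264--286.
\bibitem{Zermelo} E. Zermelo, Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung, \emph{Math. Z.} 29 (1929), 436--460.
\end{thebibliography}
\end{document}
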